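# Biomarker Combination Rules with a Finite-Sample Predictive Value Guarantee and Optimal Loss of Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening rule is useful only if its positive predictive value (PPV) justifies the work-up that follows a referral. Osom et al. (2026) proposed maximizing the true positive rate over linear biomarker rules subject to a PPV constraint, and stated a consistency theorem under smoothness conditions. We construct a linear rule that meets the constraint with probability at least $1-\delta$, for every sample size and every biomarker distribution. For every distribution and almost every attainable PPV level, we derive the root-$n$ limit law of its true positive rate, without smoothness or uniqueness conditions. When the optimal rule is unique, no procedure with the same guarantee loses less sensitivity to first order. We also characterize the levels at which consistency and the root-$n$ rate are possible, and show that the earlier theorem can fail at an exceptional level.

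## 1 Introduction

Screening for a rare cancer refers many healthy people for costly or invasive procedures. The PPV measures this burden, since its reciprocal is the number of referrals per detected case. An investigator who combines biomarkers into a screening rule therefore needs assurance, at the sample size actually available, that the required PPV is met. That assurance should cost as little true positive rate (TPR) as possible.

Our starting point is the DOOLR estimator of Osom et al. (2026), which maximizes a smoothed empirical TPR over linear rules subject to a smoothed PPV constraint. It builds on the method of Meisner et al. (2021) for a constrained false positive rate. Their Theorem 1 states that the TPR and the coefficients are consistent and that the constraint holds in the limit. It gives no rate and no guarantee at a fixed sample size. Its Lipschitz conditions also exclude discrete markers and, as we show below, every bounded density in two or more dimensions.

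Sharper results exist for related problems. Scott et al. (2009) gave finite-sample bounds for learning under a false discovery rate constraint, relaxing the constraint by a uniform deviation term. Under a sensitivity or specificity constraint, Huang and Sanda (2022) established cube-root asymptotics for the coefficients and limit laws for predictive performance. Huang (2026) added second-order corrections and control with an asymptotically prescribed probability. These expansions require smooth distributions and a unique optimum. Exact finite-sample control can be obtained by reserving data for calibration (Tong et al., 2018; Angelopoulos et al., 2025), but Huang (2026) notes the efficiency cost of doing so. Closest to our construction, Lam and Qian (2019) validate a path of solutions on held-out data. They obtain feasibility up to a normal approximation error, and asymptotic optimality relative to the chosen reformulation.

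In this paper, we show that exact control and full first-order efficiency can be achieved together, without smoothness. We take the solution path from Lam and Qian (2019) and fixed-sequence testing from Angelopoulos et al. (2025). We add a pilot step that chooses the sample split, so that a vanishing fraction of the data is used to learn the combination when the optimum is unique. The analysis replaces smoothness by the almost-everywhere differentiability of countably many monotone functions. Our lower bounds hold at each individual distribution, rather than only in the worst case.

Section 2 describes the procedure, and Section 3 gives its properties and the lower bounds. Section 4 examines the conditions of the earlier theorem, and Section 5 is a discussion. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 The PPV-constrained frontier

Let $P_1$ and $P_0$ be the distributions of the biomarkers $X\in\mathbb R^p$ among cases and controls. The prevalence $p_1\in(0,1)$ is known, and $\gamma=p_1/(1-p_1)$. We identify a linear rule with its referral region $A_\beta=\{x:\beta_0+x^T\beta_1>0\}$ and write $\mathcal H=\{A_\beta:\beta\in\mathbb R^{p+1}\}$. The TPR, false positive rate and PPV of a rule are
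$$T(A)=P_1(A),\qquad F(A)=P_0(A),\qquad Q(A)=q\{T(A),F(A)\},\qquad q(t,f)=\frac{\gamma t}{\gamma t+f}.$$
We set $q(0,0)=1$, so referring nobody is feasible. For the required level $\alpha\in(0,1)$, put $c=\gamma(1-\alpha)/\alpha$. Then $Q(A)\ge\alpha$ if and only if $F(A)\le cT(A)$.

The *frontier* is the nonincreasing function
$$V(a)=\sup\{T(A):A\in\mathcal H,\ Q(A)\ge a\},$$
where an empty supremum is zero. The best attainable TPR is $\tau=V(\alpha)$.

We compare rules by $\rho(A,B)=\{P_0(A\triangle B)+P_1(A\triangle B)\}/2$, identifying sets at distance zero. The closure $\overline{\mathcal H}$ of $\mathcal H$ among Borel sets is compact, because $\mathcal H$ is a Vapnik–Chervonenkis (VC) class. The optimal set and its diameter are
$$K=\{A\in\overline{\mathcal H}:Q(A)\ge\alpha,\ T(A)=\tau\},\qquad w=\operatorname{diam}K\le1.$$

### 2.2 Estimation of the decision rule

We observe independent random samples of $n_1$ cases and $n_0$ controls. Write $n=\min(n_0,n_1)$ and $r=n^{-1/8}$. Fix an error probability $\delta\in(0,1/2)$ and a maximal training fraction $\varepsilon\in(0,1/2]$. Let $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function.

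**Step 1 (pilot).** From the first $\lceil\sqrt n\rceil$ subjects of each group, form the empirical versions $\check T,\check Q,\check V,\check\rho$. Set
$$\check{\mathcal N}=\{A\in\mathcal H:\check Q(A)\ge\alpha-3r,\ \check T(A)\ge\check V(\alpha+3r)-3r\},$$
$$\hat w=\min\{1,\ r+\operatorname{diam}_{\check\rho}\check{\mathcal N}\},\qquad m=\lceil\varepsilon\hat w^{1/2}n\rceil .$$

**Step 2 (training).** From the next $m$ subjects of each group, form $\hat T,\hat F,\hat Q$. For each level $a=\alpha+j/n\in(0,1)$, with $j$ an integer and $|a-\alpha|\le r$, compute a *candidate*
$$\hat A_a\in\arg\max\{\hat T(A):A\in\mathcal H,\ \hat Q(A)\ge a\}.$$
Ties are broken by a fixed enumeration of rational coefficient vectors.

**Step 3 (validation).** From the remaining $N_1$ cases and $N_0$ controls, form $\tilde T,\tilde F,\tilde Q$. With $N=\min(N_0,N_1)$, define for each rule
$$U=c\tilde T-\tilde F,\qquad S^2=\frac{c^2\tilde T(1-\tilde T)}{N_1}+\frac{\tilde F(1-\tilde F)}{N_0}+N^{-3/2}.$$
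For a fixed rule with rates $(t,f)$, these are functions of two independent binomial counts. As in the unconditional test of Barnard (1947), let $k$ be the smallest number in $[z,\infty)$ such that
$$\sup_{(t,f)\in[0,1]^2:\ f\ge ct}\operatorname{pr}_{t,f}(U>kS)\le\delta. \tag{1}$$
It exists because $U/S$ takes finitely many values. A rule *passes* if $U>kS$.

Test the candidates in decreasing order of $a$ and stop at the first failure. The estimated rule $\hat A$ is the last candidate that passed. If the first candidate fails, or the sample is too small for the three steps, set $\hat A=\emptyset$.

**Remark 1.** Steps 1 and 2 depend only on the ways a hyperplane can split the sample, which are polynomially many for fixed $p$. Theorem 1(a) below also holds for any other ordered list computed from the pilot and training data, including local solutions of DOOLR and rules that use external information. The other parts use the exact maximizers in Step 2.

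## 3 Theoretical properties

The distributions $P_0$ and $P_1$ are fixed and arbitrary. Limits are taken along designs indexed by $n=1,2,\ldots$, with no restriction on $n_0/n_1$. Individual statements use the following conditions on the level.

- **(C1)** $V(\alpha+)>0$.
- **(C2)** $V$ is continuous at $\alpha$.
- **(C3)** $K$ consists of one rule $A^*$, with $Q(A^*)=\alpha$ and $\tau<1$.

Condition (C1) says that some rule detects cases with a PPV above $\alpha$. Condition (C2) holds at all but countably many levels. Condition (C3) says that the optimum is unique and the constraint binds.

When $0<\tau<1$, the rule that refers everyone is infeasible, so $\alpha>p_1$ and $c<1$. In this case define, for $0\le t\le1/2$,
$$\sigma_n(t)=\alpha(1-\alpha)\left\{\frac{1-\tau}{(n_1-tn)\tau}+\frac{1-c\tau}{(n_0-tn)c\tau}\right\}^{1/2},\qquad\sigma_n=\sigma_n(0).$$
Thus $\sigma_n\asymp n^{-1/2}$ is the standard error of the PPV of a *known* optimal rule evaluated on the *whole* sample.

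**Theorem 1.** *The rule $\hat A$ has the following properties.*

*a) For all $n_0,n_1$ and $\alpha$, $\ \operatorname{pr}\{Q(\hat A)\ge\alpha\}\ge1-\delta$.*

*b) Under (C1), $\liminf Q(\hat A)\ge\alpha$ and $\liminf T(\hat A)\ge V(\alpha+)$ almost surely. Moreover,*
$$T(\hat A)\ge V\{\alpha+O_P(n^{-1/2})\}-O_P(n^{-1/2}).$$

*c) Under (C1)–(C2), $T(\hat A)\to\tau$ and $\rho(\hat A,K)\to0$ almost surely. If hyperplanes have probability zero and the optimal unit coefficient vector $\beta^*$ is unique, then the normalized coefficients of $\hat A$ converge to $\beta^*$ almost surely.*

*d) Under (C1)–(C3), there are random variables $\xi_n\rightsquigarrow N(z,1)$ such that*
$$T(\hat A)\ge V(\alpha+\sigma_n\xi_n)-o_P(\sigma_n).$$

*e) There is a Lebesgue-null set $\mathcal Z$, depending only on $(P_0,P_1,p_1)$, such that the following holds for every $\alpha\notin\mathcal Z$ satisfying (C1). The slope $\lambda=-V'(\alpha)$ exists and is finite. If $\lambda=0$, then $T(\hat A)=\tau+o_P(n^{-1/2})$. If $\lambda>0$, then*
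$$\frac{1}{\sigma_n(\varepsilon\sqrt w)}\Big(Q(\hat A)-\alpha,\ \ \tau-T(\hat A)\Big)\rightsquigarrow(\xi,\lambda\xi),\qquad\xi\sim N(z,1).$$

Part (e) is the main assertion. Its scale equals $\sigma_n$ when the optimum is unique, and never exceeds $(1-\varepsilon)^{-1/2}\sigma_n$. It contains no factor depending on the number of biomarkers.

The proof shows that, up to $o_P(n^{-1/2})$, training error only relabels the relevant candidates along the frontier. Validation is unaffected by this relabeling. The use of total boundedness to obtain $o(n^{-1/2})$ errors has a counterpart for unconstrained classification in Hanneke and Xu (2025). A constraint requires more: near-optimal rules must be available at neighboring levels, close to *each* optimal rule. Lemma 4 shows that this is automatic at almost every level.

Call a possibly randomized procedure $\hat B$ with values in $\mathcal H$ *valid* if $\operatorname{pr}\{Q(\hat B)\ge\alpha\}\ge1-\delta$ for all distributions and sample sizes.

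**Theorem 2.** *Let $\hat B$ be any valid procedure.*

*a) Suppose that $\alpha>p_1$ and that the overlap $\pi=(P_0\wedge P_1)(\mathbb R^p)$ is positive. For all $n_0,n_1$ and $x\in(0,1)$, with probability at least $1-\delta-x$,*
$$T(\hat B)\le V\left\{\alpha+x\,\alpha(1-\alpha)(1-c)\sqrt{\pi/(n_0+n_1)}\right\}.$$

*b) Under (C1)–(C3), for every $s\ge0$,*
$$\limsup\operatorname{pr}\{T(\hat B)>V(\alpha+s\sigma_n)\}\le\Phi(s-z).$$

These bounds are the counterparts of Theorem 1(b) and 1(d). Combining the theorems gives the following.

**Corollary 1.** *Assume (C1).*

*a) Suppose that $\alpha>p_1$, $\pi>0$ and $n_0\asymp n_1$. Some valid procedure has loss $\{\tau-T(\hat B)\}_+=o_P(1)$ if and only if $V(\alpha+)=V(\alpha)$. Some valid procedure has loss $O_P(n^{-1/2})$ if and only if $V(\alpha)-V(\alpha+t)=O(t)$ as $t\downarrow0$. In both cases $\hat A$ is such a procedure.*

*b) Suppose that $\alpha\notin\mathcal Z$, $\lambda>0$ and $w=0$. For every valid $\hat B$ and every $s\ge0$,*
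$$\limsup\operatorname{pr}\{\tau-T(\hat B)\le s\lambda\sigma_n\}\ \le\ \Phi(s-z)\ =\ \lim\operatorname{pr}\{\tau-T(\hat A)\le s\lambda\sigma_n\}.$$

In the setting of part (b), the guarantee costs a median of $z\lambda\sigma_n$ in sensitivity, to first order. No valid procedure improves any quantile of the loss, even one designed for the distribution at hand.

## 4 The conditions of the earlier theorem

Osom et al. (2026) assume the following:

- (A1)–(A2): independent samples of comparable sizes.
- (A3): neither distribution is supported on a proper linear subspace.
- (A4): in each group, the distribution and quantile functions of $X^T\beta_1$ are Lipschitz, uniformly over $\|\beta_1\|=1$.
- (A5): the TPR is Lipschitz on $\Omega=\{\beta:\|\beta_1\|=1\}$.

The estimator $\hat\beta^\Phi$ in their theorem solves the full-sample problem at level $\alpha$ over $\Omega$, with indicators replaced by $\Phi\{(\beta_0+X^T\beta_1)/h\}$.

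**Proposition 1.**

*a) If $p\ge2$, no distribution with a bounded density satisfies (A4).*

*b) For $p=1$, there are distributions satisfying (A3)–(A5), and a level satisfying (C1), for which the optimum is unique and well separated, $\tau=1/2$, and*
$$\liminf\operatorname{pr}\{T(A_{\hat\beta^\Phi})\le0.45\}\ge1/2\quad\text{whenever }h\to0 .$$

Thus the consistency claims in their Theorem 1 need an additional condition such as (C2). In the example, $V$ jumps at $\alpha$, and by Corollary 1 no valid procedure is consistent there.

If validity is given up, the relaxation device of Scott et al. (2009) applies. By (2) below, the candidate at the lowest grid level has $\liminf T\ge\tau$ and $\liminf Q\ge\alpha$ almost surely under (C1) alone.

## 5 Discussion

A PPV requirement can be guaranteed at every sample size. At almost every level with a unique optimum, the first-order cost is that of validating a known rule. Because the distributions are unrestricted, the biomarkers may include genotypes, measurements censored at a detection limit, or the binary decision of an external risk model.

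The efficiency statements are asymptotic at a fixed distribution and dimension. The tuning sequences were chosen for the proofs, and we make no claim about power in small studies. When the optimum is not unique, Theorem 1(e) gives the limit law of our rule, but the best possible constant remains open. We also do not obtain the second-order terms that are available under smoothness.

## References

Angelopoulos, A. N., Bates, S., Candès, E. J., Jordan, M. I., and Lei, L. (2025). Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 19.

Barnard, G. A. (1947). Significance tests for 2×2 tables. *Biometrika*, 34.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

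Hanneke, S. and Xu, M. (2025). Universal rates of ERM for agnostic learning. arXiv:2506.14110.

Huang, Y. (2026). Tightening control in Neyman–Pearson linear classification. arXiv:2607.03590.

Huang, Y. and Sanda, M. G. (2022). Linear biomarker combination for constrained classification. *Annals of Statistics*, 50.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, 18.

Lam, H. and Qian, H. (2019). Combating conservativeness in data-driven optimization under uncertainty: A solution path approach. arXiv:1909.06477.

Meisner, A., Carone, M., Pepe, M. S., and Kerr, K. F. (2021). Combining biomarkers by maximizing the true positive rate for a fixed false positive rate. *Biometrical Journal*, 63.

Osom, A., Lopez, C., Alexander, A., Chari, S., Feng, Z., and Zhao, Y.-Q. (2026). Developing performance-guaranteed biomarker combination rules with integrated external information under practical constraint. arXiv:2602.17984.

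Scott, C., Bellala, G., and Willett, R. (2009). The false discovery rate for statistical pattern recognition. *Electronic Journal of Statistics*, 3.

Tong, X., Feng, Y., and Li, J. J. (2018). Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances*, 4.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Supplementary Material

## Appendix A (Preliminary results)

We use four standard facts. Let $\mathbb P_j$ be the empirical measure of $j$ observations from a distribution $P$. Let $\mathcal C$ be the VC class consisting of $\mathcal H$ and the differences and symmetric differences of its members. Each member of $\mathcal H$ is a pointwise limit of members with rational coefficients, so the usual measurability conditions hold. Constants $C$ do not depend on sample sizes.

- **(F1)** $\operatorname{pr}(\sup_{\mathcal C}|\mathbb P_j-P|>t)\le8(j+1)^Ce^{-jt^2/32}$ (Devroye et al., 1996, Theorem 12.5, with Sauer's lemma).
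- **(F2)** For $0<s\le1$, the expected supremum of $|\mathbb P_j-P|$ over members of $\mathcal C$ with probability at most $2s$ is at most $C[\{s\log(e/s)/j\}^{1/2}+\log(e/s)/j]$ (Chernozhukov et al., 2014, Corollary 5.1).
- **(F3)** $\mathcal H$ is totally bounded in $L_1(P)$, and $\sqrt j(\mathbb P_j-P)$ converges weakly in $\ell^\infty(\mathcal H)$ to a $P$-Brownian bridge with uniformly continuous paths (van der Vaart and Wellner, 1996, Sections 2.5–2.6).
- **(F4)** A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if all increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6).

In this appendix and the next, except in the proof of Theorem 1(a), we assume (C1) and take $n$ large. Put $v=V(\alpha+)$ and define the nonrandom classes
$$\mathcal N(t)=\{A\in\mathcal H:Q(A)\ge\alpha-t,\ T(A)\ge V(\alpha+t)-t\},\qquad\mathcal N=\mathcal N(2r).$$

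Let $E_n$ be the event that the empirical versions of $T$ and $F$ in all three subsamples, and also $\check\rho$, are uniformly within $n^{-1/5}$ of their population values. Each subsample has at least $\sqrt n$ subjects per group, because $m\ge\varepsilon n^{15/16}$ and $N\ge n/3$. Applying (F1) to the pilot, and conditionally on it to the other subsamples, gives
$$\operatorname{pr}(E_n^c)\le C\exp(-n^{1/11}).$$
Hence, almost surely, $E_n$ holds for all large $n$.

We prove statements in probability and in distribution conditionally on an arbitrary sequence of pilot samples obeying the bounds in $E_n$. This makes $m$ nonrandom and implies the unconditional statements.

**Lemma 1.** *On $E_n$, every candidate lies in $\mathcal N$, and $\operatorname{diam}\mathcal N\le\hat w$. Under (C2), $K$ is nonempty and compact, $\mathcal N\to K$ in Hausdorff distance, and $\hat w\to w$ on $E_n$.*

*Proof.* The function $q$ has bounded first and second derivatives on $[v/4,1]\times[0,1]$. So on $E_n$, each empirical PPV is within $Cn^{-1/5}=o(r)$ of $Q(A)$ whenever $T(A)\ge v/2$.

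Let $|a-\alpha|\le3r$. Rules nearly attaining $V(a+r/2)$ are empirically feasible at level $a$. An empirical maximizer $A$ at level $a$, in either the pilot or the training sample, therefore satisfies
$$T(A)\ge V(a+r/2)-o(r),\qquad Q(A)\ge a-o(r). \tag{2}$$
The second inequality uses the first, which ensures $T(A)\ge v/2$. Thus all candidates lie in $\mathcal N$.

From (2) we also obtain $V(a+r/2)-o(r)\le\check V(a)\le V(a-r/2)+o(r)$. Taking $a=\alpha+3r$ gives $\mathcal N(2r)\subset\check{\mathcal N}\subset\mathcal N(4r)$, so
$$\operatorname{diam}\mathcal N(2r)\le\hat w\le\operatorname{diam}\mathcal N(4r)+2r.$$

Now assume (C2). If $A_j\in\mathcal N(t_j)$ and $t_j\downarrow0$, then $V(\alpha+t_j)-t_j\le T(A_j)\le V(\alpha-t_j)$. Every cluster point therefore has $T=\tau$ and $Q\ge\alpha$, and lies in the closed set $K$. Conversely, each member of $K$ satisfies the inequalities defining $\mathcal N(t)$ strictly, so it lies in the closure of $\mathcal N(t)$. Compactness of $\overline{\mathcal H}$ gives $\mathcal N(t)\to K$ as $t\downarrow0$, and hence $\hat w\to w$. ∎

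Write $e_T=\hat T-T$, $e_F=\hat F-F$, $e_Q=\hat Q-Q$ and $\tilde e=\tilde Q-Q$. With suprema over $A,B\in\mathcal N$ such that $\rho(A,B)\le\eta$, define
$$\omega(\eta)=\sup\{|e_T(A)-e_T(B)|+|e_Q(A)-e_Q(B)|\},\qquad\tilde\omega(\eta)=\sup|\tilde e(A)-\tilde e(B)|.$$
Put $\omega=\omega(1)$.

**Lemma 2.** *Both $\omega$ and $\sup_{\mathcal N}|\tilde e|$ are $O_P(n^{-1/2})$. If $\eta_n=o_P(1)$, then $\omega(\eta_n)$ and $\tilde\omega(\eta_n)$ are $o_P(n^{-1/2})$.*

*Proof.* By monotonicity it suffices to treat nonrandom $\eta_n\le1$. Put $s=\min\{\hat w,\max(\eta_n,r)\}$, so that $r\le s\le\hat w$ and $m\ge\varepsilon s^{1/2}n$. By Lemma 1, the pairs in $\omega(\eta_n)$ have $\rho(A,B)\le s$. Apply (F2) to $A\setminus B$ and $B\setminus A$. The expected oscillations of $e_T$ and $e_F$ are at most
$$Cn^{-1/2}s^{1/4}\{\log(e/s)\}^{1/2}+Cn^{-15/16}\log n. \tag{3}$$

Also $\sup_{\mathcal H}(|e_T|+|e_F|)=O_P(m^{-1/2})$. Hence, uniformly on $\mathcal N$,
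$$e_Q(A)=\nabla q\{T(A),F(A)\}\cdot\{e_T(A),e_F(A)\}+O_P(1/m). \tag{4}$$
The gradient changes by at most $Cs$ between $A$ and $B$. The oscillation of $e_Q$ is therefore of the order (3), plus $O_P(sm^{-1/2}+1/m)=O_P(s^{3/4}n^{-1/2}+n^{-15/16})$. These bounds are always $O_P(n^{-1/2})$, and they are $o_P(n^{-1/2})$ when $\eta_n\to0$.

The validation groups have at least $n/3$ subjects. The same argument with $s=\max(\eta_n,r)$ proves the claims for $\tilde e$. ∎

Since $\tilde Q-\alpha=\alpha U/(\gamma\tilde T+\tilde F)$, on $E_n$ a rule $A\in\mathcal N$ passes if and only if
$$Q(A)-\alpha>\theta(A)-\tilde e(A),\qquad\text{where }\ \theta=\frac{\alpha kS}{\gamma\tilde T+\tilde F}>0. \tag{5}$$

**Lemma 3.** *We have $k\to z$, and $\sup_{\mathcal N}\theta\le Cn^{-1/2}$ on $E_n$. Suppose also that (C2) holds, $\tau<1$, and $Q=\alpha$ on $K$. Then, with $\bar\sigma=\sigma_n(\varepsilon\sqrt w)$,*
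$$\sup_{\mathcal N}|\theta/\bar\sigma-z|=o_P(1),\qquad Y_n:=z-\tilde e(\hat A_\alpha)/\bar\sigma\rightsquigarrow N(z,1).$$

*Proof.* Take any sequence of parameters with $f\ge ct$. Let $u^2=\operatorname{var}U$ and $\bar u^2=u^2+N^{-3/2}$. Then
$$\mathbb E|S^2-\bar u^2|\le(c+1)u/N\le(c+1)N^{-1/4}\bar u^2,$$
so $S/\bar u\to1$ in probability.

Along any subsequence with $u/\bar u\to y\in[0,1]$, we have $(U-\mathbb EU)/S\rightsquigarrow N(0,y^2)$. For $y=0$ this follows from Chebyshev's inequality. For $y>0$ it follows from Lindeberg's theorem, because $Nu\to\infty$. Since $\mathbb EU\le0$, every $k'>z$ satisfies $\limsup\operatorname{pr}(U>k'S)\le1-\Phi(k')<\delta$. The parameter sequence was arbitrary, so $k\to z$. The bound on $\theta$ follows.

Under the additional assumptions, Lemma 1 gives $(T,F)\to(\tau,c\tau)\in(0,1)^2$ uniformly on $\mathcal N$, and $N_d/(n_d-\varepsilon\sqrt w\,n)\to1$ for $d=0,1$. Substituting in (5), with $\gamma+c=\gamma/\alpha$, gives the first limit. The second follows from the binomial central limit theorem and the delta method, conditionally on the training sample. ∎

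## Appendix B (Proof of Theorem 1)

### Proof of Theorem 1(a)

Condition on the pilot and training samples, which fixes the ordered list. If $Q(\hat A)<\alpha$, then the first candidate on the list with $Q<\alpha$ must have passed. By (1), this has probability at most $\delta$. ∎

### Proof of Theorem 1(b)

Work on $E_n$, and define
$$\Delta=e_Q(\hat A_\alpha),\qquad b(a)=a-\Delta,\qquad R_n=\omega+\sup_{\mathcal N}(\theta-\tilde e).$$
The quantities $\Delta,\omega,R_n$ are $o(r)$ on $E_n$, and $R_n=O_P(n^{-1/2})$ by Lemmas 2 and 3. For every grid level $a$,
$$Q(\hat A_a)\ge b(a)-\omega,\qquad T(\hat A_a)\ge V\{b(a)+\omega\}-\omega. \tag{6}$$
The first inequality follows from $\hat Q(\hat A_a)\ge a$. For the second, take any $A\in\mathcal H$ with $Q(A)\ge b(a)+\omega$ and $T(A)\ge V\{b(a)+\omega\}-r$. Then $A\in\mathcal N$ and $\hat Q(A)\ge a$. Hence $\hat T(\hat A_a)\ge\hat T(A)$, which gives $T(\hat A_a)\ge T(A)-\omega$. Now take the supremum over $A$.

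By (5) and (6), every candidate with $b(a)>\alpha+R_n$ passes. This includes the first, for which $b(a)=\alpha+r+o(r)$. Thus $\hat A=\hat A_{\hat a}\in\mathcal N$ for some grid level $\hat a$, which proves the almost sure claims.

Either $\hat a$ is the lowest grid level, or the next candidate failed. In both cases $b(\hat a)\le\alpha+R_n+1/n$. By (6),
$$T(\hat A)\ge V(\alpha+R_n+\omega+1/n)-\omega. \tag{7}$$
This proves the remaining claim. ∎

### Proof of Theorem 1(c)

Almost surely $\hat A\in\mathcal N$ for all large $n$. Lemma 1 gives $\rho(\hat A,K)\to0$, and so $T(\hat A)\to\tau$. If hyperplanes have probability zero, then $\beta\mapsto A_\beta$ is $\rho$-continuous on the unit sphere by dominated convergence. Every cluster point of the normalized coefficients is then optimal, and hence equals $\beta^*$. ∎

### Proof of Theorem 1(d)

Here $\operatorname{diam}\mathcal N\to0$. Lemmas 2 and 3 give $\omega=o_P(\sigma_n)$ and $R_n=\sigma_nY_n+o_P(\sigma_n)$. Take $\xi_n=(R_n+\omega+1/n)/\sigma_n$ in (7). ∎

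### Proof of Theorem 1(e)

Let $\mathcal O$ be the family of open balls in $\overline{\mathcal H}$ with rational radii and centers in a fixed countable dense set. For $O\in\mathcal O$, define the local frontier
$$V_O(a)=\sup\{T(A):A\in\mathcal H\cap O,\ Q(A)\ge a\}.$$
Let $\mathcal Z$ be the set of levels at which $V$, or some $V_O$, has no finite derivative. These are countably many monotone functions, so $\mathcal Z$ is null by Lebesgue's differentiation theorem. Fix $\alpha\notin\mathcal Z$. In particular, (C2) holds.

**Lemma 4.** *There is a nonrandom sequence $\eta_n\to0$ with the following property. For every $B\in\mathcal N$ and every $u$ with $|u-\alpha|\le\eta_n^{-1}n^{-1/2}$, some $A\in\mathcal N$ satisfies*
$$\rho(A,B)\le\eta_n,\qquad Q(A)\ge u,\qquad T(A)\ge\tau-\lambda(u-\alpha)-\eta_nn^{-1/2}.$$

*Proof.* Suppose that $O\in\mathcal O$ meets $K$. Approximating a point of $O\cap K$ by members of $\mathcal H$ shows that $V_O(a)\ge\tau$ for all $a<\alpha$. Since $V_O$ is continuous at $\alpha$ and $V_O\le V$, it follows that $V_O(\alpha)=\tau$. The nonnegative function $V-V_O$ thus has a minimum at $\alpha$, and so $V_O'(\alpha)=-\lambda$.

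Fix $\eta>0$. Cover $K$ by finitely many such balls of diameter less than $\eta$. For large $n$ they also cover $\mathcal N$, by Lemma 1, and each satisfies
$$V_O(u)>\tau-\lambda(u-\alpha)-\eta n^{-1/2}>0\qquad\text{for }|u-\alpha|\le\eta^{-1}n^{-1/2}.$$
Choose a ball containing $B$, and a rule $A$ in it that nearly attains $V_O(u)$. This rule lies in $\mathcal N$ for large $n$, because $n^{-1/2}=o(r)$. The assertion therefore holds with each fixed $\eta$ for all large $n$, and hence with $\eta_n\to0$ sufficiently slowly. ∎

Write $\omega'=\omega(\eta_n)$, which is $o_P(n^{-1/2})$ by Lemma 2.

**The case $\lambda=0$.** Let $u=\max\{\alpha,\ \hat a-e_Q(\hat A)+\omega'\}$. Since $\hat a-e_Q(\hat A)\le b(\hat a)+\omega$, we have $u-\alpha=O_P(n^{-1/2})$. With probability tending to one, Lemma 4 applies with $B=\hat A$. The resulting rule has $\hat Q(A)\ge\hat a$, so
$$T(\hat A)\ge T(A)-\omega'\ge\tau-o_P(n^{-1/2}).$$
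Because $\hat A$ passed, (5) gives $Q(\hat A)\ge\alpha-O_P(n^{-1/2})$. Hence $T(\hat A)\le V\{Q(\hat A)\}\le\tau+o_P(n^{-1/2})$, which completes this case.

**The case $\lambda>0$.** Now $\tau<1$, since otherwise $V$ would have a maximum at $\alpha$. Also $Q=\alpha$ on $K$, since a member with $Q>\alpha$ would make $V$ constant immediately to the right of $\alpha$. Thus all of Lemma 3 applies.

**Lemma 5.** *Let $M_n=O_P(1)$, and let $J$ be the set of grid levels with $|b(a)-\alpha|\le M_nn^{-1/2}$. Uniformly over $a\in J$,*
$$\rho(\hat A_a,\hat A_\alpha)=o_P(1),\qquad Q(\hat A_a)=b(a)+o_P(n^{-1/2}),\qquad T(\hat A_a)=\tau-\lambda\{b(a)-\alpha\}+o_P(n^{-1/2}).$$

*Proof.* All remainders below are uniform over $J$. By (6), $Q(\hat A_a)\ge\alpha-O_P(n^{-1/2})$ and $T(\hat A_a)\ge\tau-O_P(n^{-1/2})$. We also have $T(\hat A_a)\le V\{Q(\hat A_a)\}$, where $V$ is monotone and $V'(\alpha)<0$. Therefore $Q(\hat A_a)-\alpha=O_P(n^{-1/2})$, and
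$$g_a:=\tau-\lambda\{Q(\hat A_a)-\alpha\}-T(\hat A_a)\ge-o_P(n^{-1/2}).$$
Let $s_a=\hat Q(\hat A_a)-a\ge0$ and $L=e_T+\lambda e_Q$. These definitions give the identity
$$\hat T(\hat A_a)=\tau-\lambda(a-\alpha)-\lambda s_a-g_a+L(\hat A_a). \tag{8}$$

For any $B\in\mathcal N$, put $u=a-e_Q(B)+\omega'$. Then $|u-\alpha|\le M_nn^{-1/2}+\omega+\omega'$. With probability tending to one, Lemma 4 therefore applies for all $B$ and $a$ at once. The resulting rule $A$ has $\hat Q(A)\ge a$, so
$$\hat T(\hat A_a)\ge\hat T(A)\ge\tau-\lambda(a-\alpha)+L(B)-(1+\lambda)\omega'-\eta_nn^{-1/2}.$$
Taking the supremum over $B$ and comparing with (8), we obtain
$$\lambda s_a+g_a+\{\sup\nolimits_{\mathcal N}L-L(\hat A_a)\}\le o_P(n^{-1/2}). \tag{9}$$
Each of the three terms is at least $-o_P(n^{-1/2})$, so each is $o_P(n^{-1/2})$.

We next prove the claim about $\rho$. If $w=0$, it follows from Lemma 1. Suppose that $w>0$. Then $m\asymp n$ and $\Delta=O_P(n^{-1/2})$, so we may enlarge $M_n$ to ensure that $\alpha\in J$.

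Let $q_t>0$ and $q_f<0$ be the partial derivatives of $q$ at $(\tau,c\tau)$, and define
$$G_n=\sqrt m\,\{(1+\lambda q_t)e_T+\lambda q_fe_F\}.$$
By (4), $\sup_{\mathcal N}|\sqrt mL-G_n|=o_P(1)$. By (9), there is a nonrandom sequence $t_n\to0$ such that, with probability tending to one, all $\hat A_a$ with $a\in J$ lie in
$$\mathcal S_n=\{A\in\mathcal N:G_n(A)\ge\sup\nolimits_{\mathcal N}G_n-t_n\}.$$

By (F3), $G_n$ converges weakly to a Gaussian process $G$, which extends continuously to $\overline{\mathcal H}$. All members of $K$ have the same values of $T$ and $F$. For distinct $A,B\in K$, it follows that
$$\operatorname{var}\{G(A)-G(B)\}=(1+\lambda q_t)^2P_1(A\triangle B)+\lambda^2q_f^2P_0(A\triangle B)>0.$$
By (F4), $G$ has an almost surely unique maximizer on $K$.

Pass to an almost sure representation in which $G_n\to G$ uniformly (van der Vaart and Wellner, 1996, Theorem 1.10.4). Since $\mathcal N\to K$, every cluster point of a sequence $A_n\in\mathcal S_n$ maximizes $G$ on $K$. Compactness gives $\operatorname{diam}\mathcal S_n\to0$. This proves $\rho(\hat A_a,\hat A_\alpha)=o_P(1)$.

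In both cases, Lemma 2 now gives $e_Q(\hat A_a)=\Delta+o_P(n^{-1/2})$. Therefore
$$Q(\hat A_a)=a+s_a-e_Q(\hat A_a)=b(a)+o_P(n^{-1/2}).$$
The expansion of $T(\hat A_a)$ follows from $g_a=o_P(n^{-1/2})$. ∎

To finish the proof, take $M_n=1+\sqrt n(|R_n|+\bar\sigma|Y_n|)$. With probability tending to one, the grid extends beyond $J$ on both sides. All candidates above $J$ pass, as shown in part (b). By (5) and Lemmas 2, 3 and 5, a candidate with $a\in J$ passes if and only if
$$b(a)-\alpha>\bar\sigma Y_n+o_P(n^{-1/2}),$$
with a remainder that is uniform over $J$. The grid has mesh $1/n$, so testing stops with $b(\hat a)-\alpha=\bar\sigma Y_n+o_P(n^{-1/2})$. Lemma 5 and $Y_n\rightsquigarrow N(z,1)$ give the joint limit. ∎

## Appendix C (Lower bounds)

Both proofs use Le Cam's method of comparison with a nearby pair of distributions. Primes denote quantities under that pair.

### Proof of Theorem 2(a)

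Let $\nu=(P_0\wedge P_1)/\pi$ and $\zeta=x\{\pi/(n_0+n_1)\}^{1/2}$. Since $c<1$, we may define
$$P_1'=(1-\zeta)P_1+\zeta\nu,\qquad P_0'=(1-c\zeta)P_0+c\zeta\nu.$$
For every rule, $cT'-F'=c(1-\zeta)T-(1-c\zeta)F$. Hence $Q'\ge\alpha$ implies $F\le c\{1-(1-c)\zeta\}T$, and so
$$Q\ge\frac{\alpha}{1-(1-\alpha)(1-c)\zeta}\ge\alpha+\alpha(1-\alpha)(1-c)\zeta .$$
By validity, the asserted bound on $T(\hat B)$ holds with probability at least $1-\delta$ when the data come from the primed pair.

Since $d\nu/dP_d\le1/\pi$, we have $\operatorname{KL}(P_d'\|P_d)\le\chi^2(P_d'\|P_d)\le\zeta^2/\pi$. By Pinsker's inequality, the two laws of the full sample are within $x$ in total variation. The result follows. ∎

### Proof of Theorem 2(b)

Fix $t>s$. Put $u_n=\sigma_n/\{\alpha(1-\alpha)\}$, $\zeta_1=t/(u_nn_1\tau)$ and $\zeta_0=t/(u_nn_0c\tau)$. Both $\zeta_0$ and $\zeta_1$ are $O(n^{-1/2})$. For large $n$, define
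$$\frac{dP_1'}{dP_1}=1-\zeta_1(1_{A^*}-\tau),\qquad\frac{dP_0'}{dP_0}=1+\zeta_0(1_{A^*}-c\tau).$$

We claim that, for large $n$, every $A\in\mathcal H$ with $T(A)>V(\alpha+s\sigma_n)$ has $Q'(A)<\alpha$. Otherwise there is a subsequence of such rules $A_n$ with $Q'(A_n)\ge\alpha$. Then $\liminf T(A_n)\ge\tau$ and $\liminf Q(A_n)\ge\alpha$. The compactness argument in Lemma 1 gives $\rho(A_n,A^*)\to0$. Consequently,
$$\operatorname{logit}Q'(A_n)-\operatorname{logit}Q(A_n)=-\zeta_1(1-\tau)-\zeta_0(1-c\tau)+o(n^{-1/2})=-tu_n+o(u_n).$$
The definition of $V$ forces $Q(A_n)<\alpha+s\sigma_n$. Thus $Q'(A_n)\le\alpha+(s-t)\sigma_n+o(\sigma_n)<\alpha$, a contradiction.

By the claim and validity, the event $W=\{T(\hat B)>V(\alpha+s\sigma_n)\}$ has $\operatorname{pr}'(W)\le\delta$ for large $n$.

Let $\Lambda$ be the log likelihood ratio of the primed sample to the original sample. The choice of $\zeta_0,\zeta_1$ gives
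$$n_1\zeta_1^2\tau(1-\tau)+n_0\zeta_0^2c\tau(1-c\tau)=t^2.$$
Taylor expansion and Lindeberg's theorem show that $\Lambda\rightsquigarrow N(-t^2/2,t^2)$ under the original pair and $\Lambda\rightsquigarrow N(t^2/2,t^2)$ under the primed pair. With $y=t^2/2-tz$, the Neyman–Pearson inequality gives
$$\operatorname{pr}(W)\le\operatorname{pr}(\Lambda\le y)+e^{-y}\{\operatorname{pr}'(W)-\operatorname{pr}'(\Lambda\le y)\}\le\Phi(t-z)+o(1).$$
Let $t\downarrow s$. ∎

### Proof of Corollary 1

In part (a), sufficiency follows from Theorem 1(a)–(b). For necessity, take $x=(1-\delta)/2$ in Theorem 2(a). For some $\kappa>0$, the loss is then at least $V(\alpha)-V(\alpha+\kappa n^{-1/2})$ with probability at least $(1-\delta)/2$, for every $n$. Monotonicity of $V$ gives both conditions.

In part (b), conditions (C2) and (C3) hold, as shown in the proof of Theorem 1(e). For $s'>s$ and large $n$, the inequality $\tau-T(\hat B)\le s\lambda\sigma_n$ implies $T(\hat B)>V(\alpha+s'\sigma_n)$. Apply Theorem 2(b) and let $s'\downarrow s$. The equality is Theorem 1(e). ∎

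## Appendix D (Proof of Proposition 1)

### Proof of Proposition 1(a)

A Lipschitz quantile function is bounded, so (A4) forces the support to be compact. Let $x_0$ be a support point of largest norm $R>0$. The projection $X^Tx_0/R$ has upper endpoint $R$. Its Lipschitz quantile function gives $\operatorname{pr}(X^Tx_0/R\ge R-t)\ge t/C$ for small $t>0$.

This event places $X$ in a spherical cap of volume $O(t^{(p+1)/2})$. For $p\ge2$ the volume is $o(t)$, which is incompatible with a bounded density. ∎

### Proof of Proposition 1(b)

Take $\alpha=2\gamma/(1+2\gamma)$, so that $c=1/2$. Let $P_1$ be uniform on $[0,1]$, and let
$$P_0(X<t)=\frac t2+\frac83\,t\Big(t-\frac14\Big)\Big(t-\frac12\Big)^2,\qquad0\le t\le1 .$$
The density of $P_0$ is $\frac13+\frac83t(4t^2-\frac{15}4t+1)$, which is bounded and at least $1/3$. Thus (A3)–(A5) hold.

Since $P_0(X<t)\le t$, rules $\{x>t\}$ have $F\ge T$ and are infeasible when $T>0$. A rule $\{x<t\}$ with $t>0$ is feasible exactly when $t\le1/4$ or $t=1/2$. So $\{x<1/2\}$ is the unique, well-separated optimum, with $V(\alpha)=1/2$ and $V(\alpha+)=1/4$.

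Let $g(t)$ be the value of $T/2-F$ at $\{x<t\}$, and let $\hat g$ be its full-sample empirical version. On $[0.3,\infty)$, $g$ is nonpositive, and it is bounded away from zero outside each neighborhood of $1/2$. The variable $\hat g(1/2)$ is asymptotically normal with mean zero and standard deviation of order $n^{-1/2}$. By (F3), $\sqrt n(\hat g-g)$ is asymptotically equicontinuous. Hence, for some $\kappa>0$, with probability at least $1/2-o(1)$,
$$\hat g\le0\ \text{ on }[0.3,\infty),\qquad\hat g\le-\kappa\ \text{ on }[0.55,\infty).$$

The smoothed constraint at $\{x<t\}$ is $\mathbb E_Z\,\hat g(t+hZ)\ge0$, where $Z$ is standard normal. On the event above, for small $h$ and all $t\ge0.45$,
$$\mathbb E_Z\,\hat g(t+hZ)\le\Phi(-0.15/h)-\kappa\,\Phi(-0.1/h)<0 .$$

Rules $\{x>t\}$ with $T\ge0.45$ have $T/2-F\le-0.225$. The smoothed empirical rates converge uniformly, so these rules also violate the smoothed constraint with probability tending to one. Therefore, with probability at least $1/2-o(1)$, no rule with $T\ge0.45$ is available to the estimator. ∎
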